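\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\Prec}{\mathrm{Prc}}
\newcommand{\ComG}{\mathrm{K}}
\algnewcommand\Input{\item[\textbf{Input:}]}
\algnewcommand\Output{\item[\textbf{Output:}]}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Cor}[Theorem]{Corollary}

\title{Relative-Error Approximation of the Shapley Value\\
of Minimum Cost Spanning Tree Games:\\
Lower Bounds for Cost Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jimbo and Matsui gave a fully polynomial-time randomized approximation scheme (FPRAS) for the Shapley value of the saving game of a minimum cost spanning tree (MCST) game. We prove lower bounds for the cost game itself. On games of total cost~$1$, it is \#P-hard under Turing reductions to find a vector that is closer to the Shapley value, in the maximum norm, than the zero vector is. The same holds for naming one player whose cost share is positive. With $n$ players and $H$ distinct positive edge-weights, the Monte Carlo method solves both problems with $n^{O(H)}$ samples, and under the randomized Exponential Time Hypothesis no algorithm achieves an exponent $o(H)$. The proofs rest on a construction of games in which one player pays $1$ and all others pay exactly $0$, although some stand-alone costs are exponentially large in~$n$.
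\end{abstract}

\section{Introduction}\label{section:intro}

When several agents are connected to a common source by a minimum spanning tree, the cost of the tree has to be divided among them. This problem goes back to Claus and Kleitman~\cite{claus}. Bird~\cite{bird} modelled it as a cooperative game, the minimum cost spanning tree game (MCST game). The Shapley value~\cite{shapley} of this game is one of the standard allocation rules, and was axiomatized by Kar~\cite{kar}. Some of its cost shares may be negative, because an agent who offers cheap connections to others is rewarded for doing so.

Ando~\cite{ando} proved that computing this value exactly is \#P-hard, even for 0-1 edge-weights. Polynomial-time algorithms are known for special classes of weights~\cite{andokato,ando}. For general weights, Ando and Takase~\cite{andotakase} bounded the additive error of the Monte Carlo method.

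Jimbo and Matsui~\cite{jm} obtained a relative-error guarantee by passing to the saving game. Let $\varphi_i$ be the cost share of player $i$, and let $w(r,i)$ be the cost of connecting $i$ directly to the source. They showed that $O(n^6\varepsilon^{-2}\log(nH/\delta))$ random permutations determine every $\varphi_i$ to within $\varepsilon\,(w(r,i)-\varphi_i)$ with probability at least $1-\delta$. Here $n$ is the number of players and $H$ is the number of distinct positive edge-weights. They motivate the saving game by a two-player example in which a non-null player has cost share zero. That example shows that their proof does not apply to the cost game. It leaves open whether another analysis, or another algorithm, makes the error small relative to the amounts actually paid.

Lower bounds of this kind are known for other games. Aziz et al.~\cite{aziz} proved one for travelling salesman games, where the characteristic function is itself NP-hard to evaluate. Liben-Nowell et al.~\cite{liben} gave an FPRAS for monotone supermodular games, with accompanying lower bounds. For MCST games, we know of no earlier inapproximability result beyond what follows directly from the hardness of exact computation.

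In this paper, we consider two very weak forms of relative approximation. The input is an MCST game whose cost shares sum to $1$, and $\|\cdot\|$ is the maximum norm.
\begin{description}
\item[\rm\textsc{Approximation}:] find a vector $\psi$ with $\|\psi-\varphi\|<\|\varphi\|$.
\item[\rm\textsc{Payer}:] find a player $i$ with $\varphi_i>0$.
\end{description}
The first problem asks only for an estimate better than the zero vector. The second always has a solution, and any solution is accepted. Our results are as follows.
\begin{enumerate}
\item Every MCST game with $n\ge2$ satisfies $\max_i w(r,i)\le n^{2H}\|\varphi\|$, and the exponent cannot be made $o(H)$. There are also games in which $\varphi$ is a unit vector and $\max_i w(r,i)=2^{\Omega(n)}$.
\item The Monte Carlo method of~\cite{jm} solves both problems with $n^{O(H)}$ samples. On some games it needs $2^{\Omega(n)}$ samples for \textsc{Approximation}.
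\item Both problems are \#P-hard under Turing reductions. Under the Exponential Time Hypothesis (ETH), in its randomized form for randomized algorithms, no algorithm for either problem has exponent $o(H)$.
\item Deciding whether a \emph{prescribed} player has a positive share is \#P-hard under Turing reductions, already for $H\le2$.
\end{enumerate}
Thus $H$, which enters the sample size for the saving game only through a logarithm, determines the exponent for the cost game. The hard instances in item~3 violate the triangle inequality. We also show that under the triangle inequality, polynomially many samples solve both problems.

Section~\ref{section:pre} fixes notation and collects the known results that we use. Section~\ref{section:small} studies how small the Shapley value can be, and contains the main construction. Section~\ref{section:mc} treats the Monte Carlo method, and Section~\ref{section:hard} treats arbitrary algorithms. Section~\ref{section:conclusion} gives a summary.

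\section{Preliminaries}\label{section:pre}

We follow the notation of~\cite{jm}. Let $N$ be a set of $n\ge2$ players, let $r$ be the root, and put $N_r=N\cup\{r\}$. The edges of the complete graph $\ComG[N_r]$ have non-negative weights $w$. In computational statements these are rational numbers written in binary. The \emph{MCST game} $(N,c)$ assigns to $S\subseteq N$ the cost $c(S)$ of a minimum spanning tree of $\ComG[S\cup\{r\}]$. Its \emph{saving game} is $v(S)=\sum_{i\in S}w(r,i)-c(S)$. We call $w(r,i)$ the \emph{root weight} of $i$, and put $W=\max_{i\in N}w(r,i)$.

For a permutation $\pi$ of $N$, let $\Prec(\pi,i)$ be the set of players before $i$. The \emph{Shapley value} of $(N,c)$ is
\[
\varphi_i=\mathbb E\bigl[c(\Prec(\pi,i)\cup\{i\})-c(\Prec(\pi,i))\bigr]\qquad(i\in N),
\]
where $\pi$ is uniformly random. It is linear in the game, respects symmetries, is unaffected by adding null players, and satisfies $\sum_i\varphi_i=c(N)$. The Shapley value $\phi$ of $(N,v)$ is given by $\phi_i=w(r,i)-\varphi_i$.

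The saving game is non-negative and monotone, and vanishes on singletons~\cite{bird,jm}. Keeping only the permutations that begin with $j,i$, as in~\cite[Corollary~3.2]{jm}, therefore gives
\begin{equation}\label{eq:pair}
\phi_i\ge\frac{v(\{i,j\})}{n(n-1)}\qquad(j\ne i).
\end{equation}

For a graph $G$, let $\kappa(G)$ be its number of connected components, and let $G[S]$ be the subgraph induced by those vertices of $G$ that lie in $S$. We write $[A]$ for the indicator of a statement $A$. If $G$ and $G'$ have exactly one common vertex $h$, then
\begin{equation}\label{eq:glue}
\kappa((G\cup G')[S])=\kappa(G[S])+\kappa(G'[S])-[h\in S].
\end{equation}

For $t\ge0$, let $\Gamma_t$ be the graph on $N$ formed by the edges of weight at most $t$. A player $i$ is \emph{rooted at level $t$} if $w(r,i)\le t$. We use the decomposition of an MCST game into 0-1 weighted games in the following form.

\begin{Theorem}[Norde, Moretti and Tijs~\cite{norde}]\label{thm:decomp}
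Let $c_t(S)$ be the number of components of $\Gamma_t[S]$ that contain no player rooted at level $t$. Then $c(S)=\int_0^\infty c_t(S)\,dt$.
\end{Theorem}

For a player $h$ and a set $D\subseteq N\setminus\{h\}$ of size $d$, define the game
\[
f_{h,D}(S)=[\,h\in S\text{ and }S\cap D=\emptyset\,].
\]
Player $h$ contributes $1$ when it comes first in $D\cup\{h\}$. A member of $D$ contributes $-1$ when $h$ comes first in this set and that member comes second. All other contributions vanish. Hence the Shapley value of $f_{h,D}$ is
\begin{equation}\label{eq:f}
\frac1{d+1}\ \text{ for } h,\qquad -\frac1{d(d+1)}\ \text{ for each member of } D,\qquad 0\ \text{ otherwise}.
\end{equation}

Our reductions start from two known results. ETH asserts that, for some $a>0$, 3-SAT on $\ell$ variables cannot be solved in time $O(2^{a\ell})$. Randomized ETH asserts the same for bounded-error randomized algorithms.

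\begin{Theorem}[Provan and Ball~\cite{provan}]\label{thm:pb}
Counting the independent sets of a bipartite graph is \#P-hard.
\end{Theorem}

\begin{Theorem}[Chen, Huang, Kanj and Xia~\cite{chen}]\label{thm:chen}
Under ETH, there is no computable function $\eta$ for which the existence of a $K$-clique in an $\ell$-vertex graph can be decided in time $\eta(K)\,\ell^{o(K)}$.
\end{Theorem}

\noindent
Theorem~\ref{thm:chen} is proved by a deterministic reduction, so it extends to randomized algorithms under randomized ETH. A randomized algorithm \emph{solves} a problem if it succeeds with probability at least $3/4$ on every input.

\section{Small Shapley Values in MCST Games}\label{section:small}

The FPRAS of~\cite{jm} rests on a lower bound for non-zero savings. In this section, we find the corresponding bound for the vector of cost shares, and construct games showing that its exponent has the right order.

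\subsection{A Lower Bound on the Norm}

\begin{Theorem}\label{thm:norm}
Every MCST game with $n\ge 2$ players and $H$ distinct positive edge-weights satisfies $W\le n^{2H}\|\varphi\|$. If $w$ satisfies the triangle inequality, then $W\le n\|\varphi\|$.
\end{Theorem}

\begin{proof}
Fix a minimum spanning tree of $\ComG[N_r]$. Its cost is $c(N)\le n\|\varphi\|$. Under the triangle inequality, $w(r,i)$ is at most the length of the tree path from $r$ to $i$. This proves the second statement.

In general, let $\sigma_1<\dots<\sigma_{H'}$ be the distinct positive root weights, so that $H'\le H$, and put $\sigma_0=0$. Fix $0\le j<H'$ and let $R=\{i\in N\mid w(r,i)\le\sigma_j\}$. The tree contains an edge $\{i,i'\}$ with $i\in R\cup\{r\}$ and $i'\in N\setminus R$, and this edge has weight at most $n\|\varphi\|$. If $i=r$, then $\sigma_{j+1}\le n\|\varphi\|$. Otherwise~\eqref{eq:pair} gives
\[
\sigma_{j+1}-n\|\varphi\|\le w(r,i')-w(i,i')\le v(\{i,i'\})\le n(n-1)\phi_i\le n(n-1)(\sigma_j+\|\varphi\|).
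\]
In both cases $\sigma_{j+1}\le n(n-1)\sigma_j+n^2\|\varphi\|$. Thus $\sigma_1\le n^2\|\varphi\|$. Since $n(n-1)n^{2j}+n^2\le n^{2j+2}$ for $j\ge1$, induction yields $\sigma_j\le n^{2j}\|\varphi\|$ for all $j$.
\end{proof}

\subsection{Ladder Games}

A \emph{ladder game} has four parameters: an integer $k\ge14$ with $k\equiv2\pmod 3$, an integer $L\ge1$, a vertex-transitive graph $G$ on a set $V$ of $m\ge2$ vertices, and a rational number $y\in[0,1/6]$.

\paragraph{Players.}
There are \emph{hubs} $h_0,\dots,h_L$, disjoint \emph{classes} $X_1,\dots,X_L$ of $k$ players each, and a last class $X_{L+1}=V$. Hence $n=L(k+1)+m+1$. We put $X_0=\emptyset$.

For $1\le j\le L$, let $Z_j$ be a graph on $X_j\cup\{h_{j-1},h_j\}$ consisting of $(k+1)/3$ four-cycles that share $h_j$ and are otherwise disjoint. On one of these cycles, $h_{j-1}$ is the vertex opposite $h_j$. Let $Z_{L+1}$ be obtained from $G$ by joining $h_L$ to every vertex of $V$.

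\paragraph{Constants.}
Put $\rho_1=4/3$, and define
\begin{align*}
\rho_{j+1}&=\frac{(k-1)^2\rho_j+8(k+1)}{3k+7}\quad(1\le j<L),
& e_j&=\frac{3\rho_{j+1}-4}{4k}\quad(0\le j<L),\\
\rho_{L+1}&=\rho_L+\frac{(1/4-y)\rho_L-e_{L-1}}{y+1/(k(k+1))},
& e_L&=y\rho_{L+1}.
\end{align*}
Note that $e_0=0$. The formulas for $\rho_{j+1}$ are rearrangements of
\begin{equation}\label{eq:balance}
\frac{\rho_{j+1}-\rho_j}{k(k+1)}+e_j+e_{j-1}=\frac{\rho_j}{4}\qquad(1\le j\le L).
\end{equation}
For $k\ge14$ we have $(k-1)^2/(3k+7)\ge k/5$. We also have $e_{L-1}\le 3\rho_L/(4k)\le\rho_L/12\le(1/4-y)\rho_L$. It follows that
\begin{equation}\label{eq:growth}
\rho_1\le\dots\le\rho_{L+1},\qquad \rho_L\ge\Lambda:=(k/5)^{L-1},\qquad e_j\ge0\quad(0\le j\le L).
\end{equation}
Finally, put $\tau_0=1$ and
\[
\tau_j=\rho_{j+1}+d_j(d_j+1)e_j,\qquad\text{where } d_j=|X_j|+|X_{j+1}|\qquad(1\le j\le L).
\]

\paragraph{Weights.}
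\begin{itemize}
\item Members of $X_j$ have root weight $\rho_j$, and $h_j$ has root weight $\tau_j$.
\item The edges of $Z_1,\dots,Z_{L+1}$ have weight $0$.
\item For $1\le j\le L$, every other edge between $X_j$ and $\{h_{j-1},h_j\}$ has weight $\rho_j$.
\item All remaining edges have weight $W$, the largest root weight.
\end{itemize}
The positive weights are the $\rho_j$ and the $\tau_j$, so $H\le 2L+2$. The edges of weight $0$ connect all players and the least root weight is $\tau_0$, so $c(N)=1$.

The idea is as follows. As a cut vertex, $h_j$ earns about $k\rho_j/4$ from the players of $Z_j$, and $3\rho_{j+1}/4$ from those of $Z_{j+1}$. Because its own root weight is large, it pays nearly equal amounts back to $X_j$ and $X_{j+1}$. These transfers cancel when $\rho_{j+1}\approx k\rho_j/3$. The weights can therefore grow geometrically while the shares stay at zero.

For $1\le j\le L+1$, define the game $z_j(S)=\kappa(Z_j[S])-[h_{j-1}\in S]$.

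\begin{Lemma}\label{lem:formula}
A ladder game satisfies
\[
c=f_{h_0,\emptyset}+\sum_{j=1}^{L+1}\rho_jz_j+\sum_{j=1}^{L}\Bigl((\rho_{j+1}-\rho_j)f_{h_j,X_j}+(\tau_j-\rho_{j+1})f_{h_j,X_j\cup X_{j+1}}\Bigr).
\]
\end{Lemma}

\begin{proof}
We apply Theorem~\ref{thm:decomp}. For $t\ge W$ we have $c_t=0$. Fix $t<W$, and let $J$ be the number of indices $j$ with $\rho_j\le t$. The classes $X_1,\dots,X_J$ are rooted. The graph $\Gamma_t$ consists of $Z_1,\dots,Z_{L+1}$ together with all edges between $X_j$ and $\{h_{j-1},h_j\}$ for $1\le j\le\min\{J,L\}$.

For $j<J$, the neighbours of $h_j$ in $\Gamma_t$ are the members of $X_j\cup X_{j+1}$, and they are all rooted. A component that contains $h_j$ and no rooted player must therefore be $\{h_j\}$. This hub contributes $[t<\tau_j]\,f_{h_j,X_j\cup X_{j+1}}$ to $c_t$. If $J=L+1$, there are no other contributions.

If $J\le L$, all remaining unrooted players lie in $U=Z_{J+1}\cup\dots\cup Z_{L+1}$. The vertices of $U$ other than $h_J$ are unrooted, since $\tau_j\ge\rho_{j+1}\ge\rho_j>t$ for $J<j\le L$ and $\rho_{L+1}>t$. The edges of $\Gamma_t$ at these vertices are exactly their edges in $U$. By~\eqref{eq:glue}, $U[S]$ has $\sum_{j>J}z_j(S)$ components that avoid $h_J$, and each of them is counted by $c_t(S)$. The neighbours of $h_J$ outside $U$ are the members of $X_J$. So the component of $h_J$ contributes $[t<\tau_J]\,f_{h_J,X_J}$.

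We now integrate over $t$. The game $z_j$ occurs for $t<\rho_j$. For $1\le j\le L$, the game $f_{h_j,X_j}$ occurs for $\rho_j\le t<\rho_{j+1}$, and $f_{h_j,X_j\cup X_{j+1}}$ occurs for $\rho_{j+1}\le t<\tau_j$. Since $\tau_0=1<\rho_1$, the hub $h_0$ contributes $f_{h_0,\emptyset}$ for $t<1$ and nothing afterwards.
\end{proof}

The graph $G$ affects the Shapley value through a single number,
\[
\beta(G)=\frac1m\sum_{S\subseteq V}\omega_m(|S|)\,\kappa(G[S]),\qquad\text{where }\ \omega_m(i)=\frac{i!\,(m-i)!}{(m+1)!}.
\]
Here $\omega_m(|S|)$ is the probability that $S$ is the set of members of $V$ that precede $h_L$.

\begin{Theorem}\label{thm:ladder}
Put $\theta=m\rho_{L+1}(\beta(G)-y)$. The Shapley value of the ladder game is
\[
\varphi_i=\begin{cases}\theta/m&(i\in V),\\ 1-\theta&(i=h_L),\\ 0&(\text{otherwise}).\end{cases}
\]
\end{Theorem}

\begin{proof}
We first find the Shapley values of the games $z_j$. For a four-cycle $C$, the game $\kappa(C[S])$ gives $1/4$ to each vertex of $C$, by symmetry. For $j\le L$, equation~\eqref{eq:glue} shows that
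\[
z_j(S)=\sum_{C}\kappa(C[S])-\frac{k-2}{3}\,[h_j\in S]-[h_{j-1}\in S],
\]
where $C$ runs over the $(k+1)/3$ four-cycles of $Z_j$. Hence $z_j$ gives $1/4$ to each member of $X_j$, $-3/4$ to $h_{j-1}$, and $(3-k)/4$ to $h_j$.

Next, $z_{L+1}(S)=[h_L\notin S]\,\kappa(G[S])$. This game gives $-m\beta(G)$ to $h_L$. Its shares sum to zero and $G$ is vertex-transitive, so it gives $\beta(G)$ to each member of $V$.

We combine these values with Lemma~\ref{lem:formula} and~\eqref{eq:f}. Write $\alpha_j=(\rho_{j+1}-\rho_j)/(k(k+1))$. For $1\le j\le L$, each member of $X_j$ has share $\rho_j/4-\alpha_j-e_j-e_{j-1}$, which is $0$ by~\eqref{eq:balance}. The hub $h_0$ has share $1-3\rho_1/4=0$. For $1\le j<L$, the hub $h_j$ has share
\[
\frac{3-k}4\rho_j-\frac34\rho_{j+1}+k\alpha_j+2ke_j
=\frac34(\rho_j-\rho_{j+1})+k(e_j-e_{j-1})=0,
\]
by~\eqref{eq:balance} and the definition of $e_j$. Each member of $V$ has share $\beta(G)\rho_{L+1}-e_L=\theta/m$. The share of $h_L$ follows from $c(N)=1$.
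\end{proof}

\begin{Cor}\label{cor:unit}
Let $k\ge14$, $k\equiv2\pmod3$ and $L\ge1$. There is an MCST game with
\[
n=L(k+1)+6,\qquad H\le2L+2,\qquad W\ge(k/5)^{L-1},
\]
in which one player has share $1$ and all other players have share $0$.
\end{Cor}

\begin{proof}
Let $G$ be the complete graph on five vertices, so that $\beta(G)=\frac15\cdot\frac56=\frac16$. Take $y=1/6$, and apply Theorem~\ref{thm:ladder} and~\eqref{eq:growth}.
\end{proof}

For fixed $L$ and $k\to\infty$, these games have $W/\|\varphi\|=\Omega(n^{L-1})$, where $L-1\ge H/2-2$. The exponent in Theorem~\ref{thm:norm} is therefore optimal up to a constant factor. For $k=14$ and $L\to\infty$, they have $W/\|\varphi\|=2^{\Omega(n)}$.

\section{Monte Carlo Method}\label{section:mc}

In this section, we analyze permutation sampling, which goes back to Mann and Shapley~\cite{mann}. Algorithm~\ref{algo} has the same output as~\cite[Algorithm~3]{jm}. It can be implemented with $O(Mn^2)$ arithmetic operations~\cite[Section~4]{jm}.

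\begin{algorithm}[ht]
\caption{}\label{algo}
\begin{algorithmic}
\Input an MCST game $(N,c)$ and a sample size $M$.
\Output an estimate $\varphi^A$ of $\varphi$.
\State Draw independent, uniformly random permutations $\pi_1,\dots,\pi_M$ of $N$.
\State Compute $\Delta^{(s)}_i=c(\Prec(\pi_s,i)\cup\{i\})-c(\Prec(\pi_s,i))$ for all $i$ and $s$.
\State Return $\varphi^A_i=\frac1M\sum_{s=1}^M\Delta_i^{(s)}$ for all $i\in N$.
\end{algorithmic}
\end{algorithm}

\subsection{Sufficient Sample Size}

\begin{Theorem}\label{thm:upper}
Suppose that $\varphi\ne0$, $\varepsilon>0$ and $0<\delta<1$. If $M\ge n^{4H+2}\ln(2n/\delta)/(2\varepsilon^2)$, then
\[
\Pr\bigl[\,\|\varphi^A-\varphi\|<\varepsilon\|\varphi\|\,\bigr]\ge1-\delta.
\]
When this event occurs with $\varepsilon=1/(2n)$, every player maximizing $\varphi^A_i$ has $\varphi_i>0$. If $w$ satisfies the triangle inequality, then $n^{4H+2}$ can be replaced by $n^4$.
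\end{Theorem}

\begin{proof}
The number $w(r,i)-\Delta^{(s)}_i$ is a marginal contribution in the saving game, so it lies in $[0,nW]$. Hoeffding's inequality~\cite{hoeffding} and the union bound show that the failure probability is at most
\[
2n\exp\left(-\frac{2M\varepsilon^2\|\varphi\|^2}{n^2W^2}\right).
\]
By Theorem~\ref{thm:norm}, this is at most $\delta$ for each of the two stated sample sizes.

Since $\sum_j\varphi_j\ge0$, we have $\max_j\varphi_j\ge\|\varphi\|/n$. If every error is less than $\|\varphi\|/(2n)$ and $i$ maximizes $\varphi^A_i$, then $\varphi_i>\max_j\varphi_j-\|\varphi\|/n\ge0$.
\end{proof}

\subsection{Necessary Sample Size}

\begin{Theorem}\label{thm:samples}
For the game of Corollary~\ref{cor:unit} and any positive integer $M\le\frac12(k/5)^{L-1}$,
\[
\Pr\bigl[\,\|\varphi^A-\varphi\|<\|\varphi\|\,\bigr]<3/4.
\]
\end{Theorem}

\begin{proof}
Choose a four-cycle of $Z_L$ that avoids $h_{L-1}$. Let $x$ be its vertex opposite $h_L$, and let $x',x''\in X_L$ be the neighbours of $x$ on it. Suppose that some member of $X_L$ precedes $x$. Then the only term in Lemma~\ref{lem:formula} that can change when $x$ arrives is $\rho_Lz_L$. This determines the marginal cost of $x$ in two cases.
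\begin{itemize}
\item If exactly one of $x',x''$ precedes $x$, it is $0$. This has probability $1/3$.
\item If $x$ precedes $x'$ and $x''$ but is not first in $X_L$, it is $\rho_L$. This has probability $1/3-1/k>1/4$.
\end{itemize}
We have $\varphi_x=0$ and $\|\varphi\|=1$, so success requires $|\sum_s\Delta_x^{(s)}|<M$. Given the first $M-1$ samples, this confines $\Delta^{(M)}_x$ to an open interval of length $2M\le\rho_L$. Such an interval misses $0$ or $\rho_L$. Hence the algorithm fails with probability greater than $1/4$.
\end{proof}

\section{Hardness of Approximation}\label{section:hard}

In this section, we prove lower bounds for arbitrary algorithms. A ladder game magnifies the difference $\beta(G)-y$, and all its shares outside $V\cup\{h_L\}$ vanish. We first deduce that an algorithm for either of our problems computes $\beta(G)$ to high precision. We then show that this is hard.

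\subsection{Computing $\beta(G)$ by Bisection}

\begin{Lemma}\label{lem:bisect}
Let $k$, $L$ and $G$ be as in the definition of a ladder game, and suppose that $\beta(G)\le1/6$. Given an oracle for \textsc{Approximation} or for \textsc{Payer}, we can compute $\beta(G)$ with error less than $2/\Lambda$, where $\Lambda=(k/5)^{L-1}$, in time polynomial in $k$, $L$ and $m$. Every query is a ladder game with these parameters $k,L,G$.
\end{Lemma}

\begin{proof}
Given $y\in[0,1/6]$, query the ladder game. Answer ``small'' if the oracle returns a vector with $\psi_{h_L}>0$, or returns the player $h_L$. Otherwise answer ``large''.

We use Theorem~\ref{thm:ladder}. If $|\theta|\ge2$, then $|1-\theta|\ge|\theta|/2\ge|\theta|/m$. Hence $\|\varphi\|=|\varphi_{h_L}|$, and every solution $\psi$ of \textsc{Approximation} has the correct sign at $h_L$. If $\beta(G)\ge y+1/\Lambda$, then $\theta\ge2$ by~\eqref{eq:growth}, so $\varphi_{h_L}<0$ and the answer is ``large''. If $\beta(G)\le y-1/\Lambda$, then $\theta\le-2$, so $h_L$ is the only player with a positive share and the answer is ``small''.

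Start with $[a,b]=[0,1/6]$ and query the midpoint $y$. Replace $b$ by $y$ after the answer ``small'', and replace $a$ by $y$ after ``large''. This preserves $a-1/\Lambda<\beta(G)<b+1/\Lambda$. After $\lceil\log_2\Lambda\rceil$ steps, the midpoint has the required accuracy. Each $y$ has $O(L\log k)$ bits, and the defining recurrences give the weights with $O(L\log k+\log m)$ bits.
\end{proof}

If the oracle is randomized, we repeat each query and take the majority of the answers ``small'' and ``large''. With $O(\log(1/\delta))$ repetitions, a step violates the invariant with probability at most $\delta$. All reductions below therefore apply to randomized algorithms as well.

\subsection{Vertex-Transitive Graphs}

Let $B$ be a bipartite graph with sides $P,Q$, edge set $E$, and vertex set $P\cup Q=\{1,\dots,\nu\}$. A \emph{biclique} is a vertex set that meets both sides and induces a complete bipartite graph. It is \emph{thick} if it has at least two vertices on each side. Let $b_i(B)$ be the number of thick bicliques with $i$ vertices, and for $m\ge\nu$ put
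\[
F_m(B)=\sum_{i=0}^{\nu}b_i(B)\,\omega_m(i).
\]

We make $B$ vertex-transitive by labelling its vertices with a Sidon-type set. Such embeddings are due to Babai and S\'os~\cite{babai}. Codenotti, Gerace and Vigna~\cite{codenotti} and Godsil and Rooney~\cite{godsil} used them to prove that the clique number of Cayley graphs is hard to compute. We need a version that preserves the count of thick bicliques exactly.

Put $T=4\nu^4+1$ and $g(u)=u+u^2T+u^3T^2+u^4T^3$. Let $\mu\ge T^4$ be an integer and put $m=2\mu$. A sum $g(u_1)+\dots+g(u_4)$ is less than $T^4$, and its digits in base $T$ are the first four power sums of $u_1,\dots,u_4$. By Newton's identities,
\begin{equation}\label{eq:sidon}
g(u_1)+\dots+g(u_4)\bmod\mu\quad\text{determines the multiset}\quad\{u_1,\dots,u_4\}.
\end{equation}
By repeating terms, the same holds for sums of one or two labels.

Let $C=\{g(p)+g(q)\mid\{p,q\}\in E\}\subseteq\mathbb Z_\mu$. Let $B^*$ be the bipartite graph whose sides are two copies of $\mathbb Z_\mu$, in which a left vertex $a$ and a right vertex $a'$ are adjacent when $a+a'\in C$. It has $m$ vertices and is $|E|$-regular. Adding $s$ on the left while subtracting $s$ on the right is an automorphism, and so is exchanging the sides. Hence $B^*$ is vertex-transitive.

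\begin{Lemma}\label{lem:bicliques}
For every $i$, we have $b_i(B^*)=m\,b_i(B)$.
\end{Lemma}

\begin{proof}
A thick biclique $(P',Q')$ of $B$ and an element $s\in\mathbb Z_\mu$ give two thick bicliques of $B^*$ of the same size,
\begin{equation}\label{eq:types}
\bigl(g(P')+s,\ g(Q')-s\bigr)\qquad\text{and}\qquad\bigl(g(Q')+s,\ g(P')-s\bigr).
\end{equation}
We show that every thick biclique $(A,A')$ of $B^*$ arises in exactly one such way.

For $a\in A$ and $a'\in A'$, there is a unique edge of $B$, with ends $p(a,a')\in P$ and $q(a,a')\in Q$, whose labels sum to $a+a'$. Regard $p$ and $q$ as matrices with rows $A$ and columns $A'$. For $a,b\in A$ and $a',b'\in A'$, we have $(a+a')+(b+b')=(a+b')+(b+a')$. Since $P$ and $Q$ are disjoint,~\eqref{eq:sidon} gives
\[
\{p(a,a'),p(b,b')\}=\{p(a,b'),p(b,a')\}
\]
as multisets, and likewise for $q$.

Suppose that some row $a$ of $p$ is not constant. For each column $a'$, choose $b'$ with $p(a,b')\ne p(a,a')$. The identity then forces $p(b,a')=p(a,a')$ for every $b$. Thus $p$ depends only on the row or only on the column, and the same holds for $q$. They cannot both depend only on the row, because $a+a'$ changes with $a'$ and $|A'|\ge2$. Similarly, they cannot both depend only on the column.

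Suppose that $p=p(a)$ and $q=q(a')$. Then $a-g(p(a))=g(q(a'))-a'$ for all $a$ and $a'$, so both sides equal a constant $s$. This gives the first form in~\eqref{eq:types}, with $P'=p(A)$ and $Q'=q(A')$. The other case gives the second form.

For uniqueness, note that in any representation~\eqref{eq:types} the sets $P'$ and $Q'$ are the sets of entries of $p$ and $q$. As $|P'|\ge2$, the matrix $p$ is not constant, so it determines which of the two forms occurs. It then determines $s$.
\end{proof}

Let $G_m(B)$ be the complement of $B^*$. It is vertex-transitive, and each side of $B^*$ is a clique in it.

\begin{Lemma}\label{lem:beta}
The graph $G=G_m(B)$ satisfies $\beta(G)\le1/6$ and
\[
\beta(G)=F_m(B)+\frac1{m+1}+\frac{|E|}2\,\omega_m(2)+\sum_{i=3}^{|E|+1}\binom{|E|}{i-1}\omega_m(i).
\]
\end{Lemma}

\begin{proof}
The number $\kappa(G[S])$ is $0$ if $S$ is empty, $2$ if $S$ is a biclique of $B^*$, and $1$ otherwise. Hence $\beta(G)\le2/m\le1/6$, and
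\[
m\beta(G)=\frac m{m+1}+\sum_{S\text{ a biclique of }B^*}\omega_m(|S|).
\]
The bicliques that are not thick are stars. There are $m|E|/2$ stars with two vertices, and $m\binom{|E|}{i-1}$ stars with $i\ge3$ vertices. Lemma~\ref{lem:bicliques} counts the thick bicliques.
\end{proof}

Thus an estimate of $\beta(G_m(B))$ gives an estimate of $F_m(B)$ with the same error.

\subsection{Lower Bounds}

The first reduction ends with an interpolation argument of a kind that is standard for Shapley values (see, for example,~\cite{alps}).

\begin{Theorem}\label{thm:sharp}
\textsc{Approximation} and \textsc{Payer} are \#P-hard under polynomial-time Turing reductions.
\end{Theorem}

\begin{proof}
Given $B$, let $\mu$ range over $T^4,T^4+1,\dots,T^4+\nu$, so that $m=2\mu$ is polynomial in $\nu$. Apply Lemma~\ref{lem:bisect} to $G_m(B)$, with $k=14$ and the least $L$ for which $\Lambda\ge4\,(m+1)!$. Then $L=O(m\log m)$. By Lemma~\ref{lem:beta}, we obtain the integer $(m+1)!\,F_m(B)$ with error less than $1/2$, and hence exactly. Now
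\[
\frac{(m+1)!}{(m-\nu)!}\,F_m(B)=\sum_{i=0}^{\nu}b_i(B)\,i!\prod_{j=i}^{\nu-1}(m-j).
\]
The right side is a polynomial in $m$ of degree at most $\nu$, and we know $\nu+1$ of its values. The products have distinct degrees $\nu-i$, so we can recover every $b_i(B)$.

Consider the bipartite graph on $P\cup Q$ whose edges are the pairs in $P\times Q$ that are missing from $B$. Its independent sets with at least two vertices on each side are the thick bicliques of $B$. Those with at most one vertex on some side can be counted directly in polynomial time. Since $B$ is arbitrary, the result follows from Theorem~\ref{thm:pb}.
\end{proof}

The second reduction uses the standard encoding of cliques by colourful bicliques (see, for example,~\cite{dorfler}). A large value of $k$ keeps the ladder short.

\begin{Theorem}\label{thm:eth}
Under ETH, neither \textsc{Approximation} nor \textsc{Payer} can be solved in time $\eta(H)\,|I|^{o(H)}$ for a computable function $\eta$, where $|I|$ is the input length. Under randomized ETH, the same holds for randomized algorithms.
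\end{Theorem}

\begin{proof}
Let $Y$ be a graph on $\ell$ vertices, and let $K\ge2$. Let $P$ and $Q$ be two copies of $\{1,\dots,K\}\times V(Y)$. Join $(a,u)\in P$ to $(a',u')\in Q$ in $B$ when
\[
a=a'\text{ and }u=u',\qquad\text{or}\qquad a\ne a'\text{ and }\{u,u'\}\in E(Y).
\]
The \emph{colour} of a vertex is its side together with its first coordinate, so there are $2K$ colours. Suppose that a biclique uses all colours. By the first rule, for each $a$ it contains exactly one vertex $(a,u_a)$ on each side, with the same $u_a$. By the second rule, $u_1,\dots,u_K$ form a clique of $Y$. Conversely, every ordered $K$-clique gives such a biclique. These bicliques are thick and have $2K$ vertices.

For a set $R$ of colours, let $B_R$ keep all vertices of $B$, but only those edges whose two ends have colours in $R$. Its thick bicliques are the thick bicliques of $B$ that use only colours in $R$. Take $\nu=2K\ell$ and $m=2T^4$. By inclusion--exclusion,
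\[
\sum_R(-1)^{2K-|R|}F_m(B_R)=\omega_m(2K)\cdot\#\{\text{ordered $K$-cliques of }Y\}.
\]
Moreover, $\omega_m(2K)=1/\bigl((m+1)\binom m{2K}\bigr)\ge m^{-2K-2}$.

Apply Lemma~\ref{lem:bisect} to each of the $4^K$ graphs $G_m(B_R)$, with $k=6m+2$ and $L=3K+4$. Then $\Lambda\ge m^{3K+3}\ge4^{K+1}m^{2K+2}$. The total error in the alternating sum is less than $4^K\cdot2/\Lambda\le\omega_m(2K)/2$. We therefore obtain the number of $K$-cliques exactly.

Every query has $H\le2L+2=6K+10$ and length $(K\ell)^{O(1)}$. The number of queries and the remaining work are both at most $4^K(K\ell)^{O(1)}$. An algorithm with the stated running time would thus decide whether $Y$ has a $K$-clique in time $\eta'(K)\,\ell^{o(K)}$ for a computable $\eta'$. This contradicts Theorem~\ref{thm:chen}.
\end{proof}

If the error is measured against the share of a prescribed player, bounding $H$ does not help, and no ladder is needed.

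\begin{Theorem}\label{thm:player}
Given an MCST game with $H\le2$ and a player $h$, deciding whether $\varphi_h>0$ is \#P-hard under polynomial-time Turing reductions.
\end{Theorem}

\begin{proof}
Let $G=G_m(B)$ have vertex set $V$, and take $N=V\cup\{h\}$. The edges of $G$ and the edges between $h$ and $V$ have weight $0$. The edge $\{r,h\}$ has weight $\tau\ge0$, and all other edges have weight $1$. By Theorem~\ref{thm:decomp},
\[
c(S)=[h\notin S]\,\kappa(G[S])+\min\{\tau,1\}\,f_{h,\emptyset}(S)+\max\{\tau-1,0\}\,f_{h,V}(S).
\]
Hence $\varphi_h=-m\beta(G)+\min\{\tau,1\}+\max\{\tau-1,0\}/(m+1)$. Given $y\ge0$, put $\tau=my$ if $my\le1$, and $\tau=1+(m+1)(my-1)$ otherwise. Then $\varphi_h=m(y-\beta(G))$. Bisection on $y$ determines the integer $(m+1)!\,F_m(B)$ with $O(m\log m)$ queries, and we finish as in the proof of Theorem~\ref{thm:sharp}.
\end{proof}

\section{Summary of Contributions and Conclusions}\label{section:conclusion}

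\subsection{Approximation Schemes for the Cost Game}

We restate our results in terms of approximation schemes. Call a scheme \emph{norm-wise} if it guarantees $\|\psi-\varphi\|\le\varepsilon\|\varphi\|$ with probability at least $3/4$. Call it \emph{player-wise} if it guarantees $|\psi_i-\varphi_i|\le\varepsilon|\varphi_i|$ for a given player $i$ with that probability. The $\ell_p$ norms, $1\le p\le\infty$, differ by factors of at most $n$, so the existence of a norm-wise FPRAS does not depend on which of them is used.

\begin{Cor}
The following statements hold for the Shapley value of MCST games.
\begin{description}
\item[\rm(1)] Algorithm~\ref{algo} gives a norm-wise FPRAS for each fixed $H$, and for weights satisfying the triangle inequality.
\item[\rm(2)] Unless $\mathrm P^{\#\mathrm P}\subseteq\mathrm{BPP}$, there is no norm-wise FPRAS for general weights, and no player-wise FPRAS even for $H\le2$.
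\item[\rm(3)] For fixed $0<\varepsilon<1$, Algorithm~\ref{algo} meets the norm-wise guarantee with $n^{O(H)}$ arithmetic operations. Under randomized ETH, no algorithm does so in time $\eta(H)\,|I|^{o(H)}$ with $\eta$ computable.
\end{description}
\end{Cor}

\begin{proof}
The positive statements follow from Theorem~\ref{thm:upper}. (If $\varphi=0$, then $W=0$ by Theorem~\ref{thm:norm}, and the algorithm is exact.) For $\varepsilon<1$, a norm-wise estimate solves \textsc{Approximation}, and a player-wise estimate has the correct sign. The negative statements therefore follow from Theorems~\ref{thm:sharp}, \ref{thm:eth} and~\ref{thm:player}.
\end{proof}

\subsection{Concluding Remarks}

In a saving game, the levels of the decomposition all contribute with the same sign, and the analysis of Jimbo and Matsui relies on this. Ladder games show that in the cost game the levels can cancel, for all players at once, over an exponential range of scales. Consequently their FPRAS cannot be extended to the cost shares unless $\mathrm P^{\#\mathrm P}\subseteq\mathrm{BPP}$.

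Two questions remain open here. The best exponent in Theorem~\ref{thm:norm} lies between $H/2-O(1)$ and $2H$, and we have not determined its leading constant. Also, Theorem~\ref{thm:player} uses two positive weights, so it does not cover player-wise approximation for 0-1 weights.

\end{document}
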